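\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\title{\LARGE \bf The Approximation Threshold of the Discrete Witsenhausen Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the discrete Witsenhausen problem the initial state, the noise and the controls are integers, and the two distributions are part of the input. When the state takes $n$ values and the noise at most $n^2$, Olshevsky proved that approximation within $n^{2-\epsilon}$ is NP-hard and gave an $n^{11}$-approximation. We close this gap: the factor $n^{10-\epsilon}$ is NP-hard, and $O(n^{10})$ is achievable in polynomial time. For uniform distributions the exact exponent is $26/3$. More generally, suppose the noise takes at most $m\ge3$ values and the state probabilities are within a factor $\rho$ of each other, with $m$ and $\rho$ polynomially bounded in $n$. Unless P$=$NP, the best ratio achievable in polynomial time is then $m^4\min\{n^2,(\rho n)^{2/3},\rho m^2\}$, up to a factor $n^{\epsilon}$.
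\end{abstract}

\section{Introduction}

Witsenhausen \cite{wit} showed that a control problem with linear dynamics, quadratic cost and Gaussian noise can require nonlinear strategies when the second of two agents does not know what the first one saw. His example is still being studied (see \cite{luli} for recent work on when its solution is linear). Strategies within a constant factor of the optimum are known for Gaussian noise \cite{gps} and for certain other fixed noise densities \cite{gs}.

Much less is possible when the distributions are arbitrary. Papadimitriou and Tsitsiklis \cite{pt} proved NP-completeness for an integer-valued version of the problem, which goes back to Ho and Chang \cite{hc}. Olshevsky \cite{ol} then proved that approximation within $n^{2-\epsilon}$ is NP-hard when the initial state is uniform on $n$ integers and the noise is uniform on at most $n^2$ integers. He also gave an algorithm with ratio $n^3m^4$, where $m$ is the number of noise values. For $m=n^2$ this places the best exponent between $2$ and $11$. We know of no later improvement of either bound.

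This paper determines the exponent. It is $10$ in general, and $26/3$ when both distributions are uniform. Both lower bounds hold for every fixed weight $K$ on the second-stage cost, whereas the reduction in \cite{ol} takes $K>n^5$. We also show that, with a nonuniform initial state, the factor $n^{2-\epsilon}$ is already hard when the noise takes three values. These statements are instances of one formula, for which we prove matching upper and lower bounds.

The exponents arise as follows. A noise distribution with $m$ values can make it prohibitively expensive for the difference of two states to lie in a prescribed interval of length about $m^2$. We use this to surround a state with a wall made of about $n$ other states, each of which blocks an interval of that length. If the wall has width $R$, jumping over it costs about $R^2$. Opening a hole in it means moving about $nm^2/R$ states by about $m^2$ each, which costs $\rho nm^6/R$ if they are $\rho$ times as likely as the enclosed state. Balancing these costs subject to $n\le R\le nm^2$ gives the formula. Our algorithm shows that no other obstruction is worse.

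Several ingredients come from earlier work. Encoding a combinatorial problem in the differences of the noise values, with greedily chosen integers to prevent accidental coincidences, is the method of \cite{pt,ol}. Reading displacements as colors is from \cite{ol}. Our algorithm shares two observations with the one in \cite{ol}: a state that moves pays at least its probability, and an occupied position excludes at most $m^2$ others. It also uses the primal-dual method for vertex cover \cite{be}, applied to a version with penalties for which a factor of two is known \cite{hl}.

Section \ref{sec:back} defines the problem and states the results. The lower bounds are proved in Section \ref{sec:hard}, and the algorithm is given in Section \ref{sec:alg}.

\section{Background}\label{sec:back}

The first agent sees the initial state $X_0$ and pays to move it to $T(X_0)$. The second agent sees only $T(X_0)+Z$ and tries to cancel the state by subtracting an estimate of it.

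\begin{definition}
An instance consists of a rational $K>0$ and the distributions of two independent integer-valued random variables $X_0,Z$ with finite supports $\cX,\cZ$. These are given as lists of rational probabilities $p_x$ and $\pi_z$. A strategy is a pair of maps $T,\delta:\Z\to\Z$, and its cost is
\begin{align*}
\Phi(T,\delta)={}&E\big[(T(X_0)-X_0)^2\big]\\
&+K\,E\big[(T(X_0)-\delta(T(X_0)+Z))^2\big].
\end{align*}
The two terms are the first-stage and second-stage costs. The minimum cost is denoted by $\Phi^*$.
\end{definition}

\medskip

This is the problem of \cite{ol} with the sign of $\delta$ reversed. Given $T$, an optimal $\delta$ is obtained by rounding a conditional mean to the nearest integer. To \emph{approximate within $\alpha$} is to return a number between $\Phi^*$ and $\alpha\Phi^*$. Lower bounds for this task also apply to algorithms that return a strategy or the cost of one.

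Our first result strengthens the main theorem of \cite{ol}.

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$ and a rational $K>0$. Consider instances with this $K$, with $|\cX|=n$, and with $Z$ uniform on $\cZ$. It is NP-hard to approximate within
\begin{itemize}
\item[(i)] $n^{10-\epsilon}$ when $|\cZ|\le n^2$;
\item[(ii)] $n^{26/3-\epsilon}$ when $|\cZ|\le n^2$ and $X_0$ is uniform on $\cX$;
\item[(iii)] $n^{2-\epsilon}$ when $|\cZ|=3$.
\end{itemize}
\end{theorem}

\medskip

For the general statement, say that an instance has \emph{type} $(n,m,\rho)$ if $|\cX|=n$, $|\cZ|\le m$, and $p_x\le\rho p_{x'}$ for all $x,x'\in\cX$. Define
\begin{equation}\label{eq:gamma}
\Gamma=\Gamma(n,m,\rho)=m^4\min\big\{n^2,\ (\rho n)^{2/3},\ \rho m^2\big\}.
\end{equation}

\begin{theorem}\label{thm:general}
Let $m(n)\ge3$ and $\rho(n)\ge1$ be integer-valued, polynomially bounded, and computable in time polynomial in $n$. For every $\epsilon>0$, it is NP-hard to approximate within $n^{-\epsilon}\Gamma$ on instances of type $(n,m(n),\rho(n))$ with uniform noise.

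Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates these instances within $\Gamma/(\log_2 n)^{C_0}$, where $C_0$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial-time algorithm that, on every instance of type $(n,m,\rho)$, returns a strategy with
\[ \Phi(T,\delta)\le256\,\Gamma(n,m,\rho)\,\Phi^*. \]
In particular, its ratio never exceeds $256|\cX|^2|\cZ|^4$.
\end{theorem}

\medskip

Since $\Gamma(n,n^2,\rho)\le n^{10}$, $\Gamma(n,n^2,1)=n^{26/3}$ and $\Gamma(n,3,\rho)\le81n^2$, none of the exponents in Theorem \ref{thm:main} can be increased unless P$=$NP. In Theorem \ref{thm:general} the weight $K$ is chosen by the reduction, as it is in \cite{ol}. Our lower bounds do not cover noise with only two values.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:general}}\label{sec:hard}

We build the hard instances in a lattice of higher dimension, where unwanted coincidences are easy to exclude, and then transfer them to $\Z$. There are two constructions, one for large $m$ and one for small $m$. Throughout this section $\rho$ is an integer and
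\[ M=nm^2,\qquad\text{so that}\qquad M^2\ge\Gamma. \]

\begin{definition}
A \emph{layout} of type $(n,m,\rho)$ consists of two nonempty subsets of $\Z^d\times\Z$: a set of $n$ \emph{states} and a set of at most $m$ \emph{atoms}. The first component of a point is its \emph{cell} and the second is its \emph{offset}. The offsets of all states and atoms lie in $[-M,M]$. Each state is either \emph{light}, with weight $1$, or \emph{heavy}, with weight $\rho$. The total weight is $w$.

A \emph{placement} gives every state a new integer offset in its own cell. Its \emph{price} is the weighted sum of the squared changes in offset. Two states \emph{collide} if their new positions are distinct and differ by a difference of two atoms. A placement is \emph{valid} if no two states in different cells collide. The least price of a valid placement is $V^*$.
\end{definition}

\begin{lemma}\label{lem:embed}
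From a layout and a rational $K>0$ one can construct in polynomial time an instance of the same type, with this $K$ and with uniform noise, such that:
\begin{itemize}
\item[(a)] $w\Phi^*\ge\min\{V^*,M^2\}$.
\item[(b)] If a valid placement has price $V\le M^2$, then $w\Phi^*\le V+4wKM^2$. If it has no collisions at all, then $w\Phi^*\le V$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $U\subset\Z^d$ be the set of sums of the cell of a state and the cell of an atom. We first find a linear map $\lambda:\Z^d\to\Z$ that is injective on $U$. Choose its coefficients $\lambda_1,\dots,\lambda_d$ in order from $\{0,\dots,|U|^2\}$. A difference of two elements of $U$ whose last nonzero coordinate is the $i$th is sent to zero by at most one value of $\lambda_i$. So at each step some value works for all such differences.

Put $L=7M+\lceil2m/K\rceil M$ and $\iota(a,\xi)=L\lambda(a)+\xi$. The map $\iota$ is additive and is injective on $U\times[-3M,3M]$. Hence it is injective on the states and on the atoms. Let $X_0$ be the image of a state drawn with probability proportional to its weight, and let $Z$ be the image of a uniformly drawn atom.

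(a) Consider a strategy of cost less than $M^2/w$. It moves every point of $\cX$ by less than $M$. Apply the same displacements in the layout. The resulting placement has offsets in $[-2M,2M]$, and its price is $w$ times the first-stage cost.

Suppose two states in different cells collide. Then the corresponding $x,x'\in\cX$ satisfy $|T(x)-T(x')|\ge L-4M$, and $T(x)+z=T(x')+z'$ for some $z,z'\in\cZ$. Each of the outcomes $(x,z)$ and $(x',z')$ has probability at least $1/(wm)$, and they receive the same estimate. So the second-stage cost is at least
\[ \frac{K(L-4M)^2}{2wm}\ge\frac{M^2}{w}, \]
a contradiction. The placement is therefore valid, and the strategy costs at least $V^*/w$.

(b) The placement moves every state by at most $M$. Let $T$ make the same displacements. By injectivity of $\iota$, the observation determines the sum of the new position and the atom. By validity, all states consistent with one observation lie in one cell. Their images under $T$ then differ by differences of atom offsets, so by at most $2M$. Letting $\delta$ return any one of these images gives second-stage cost at most $4KM^2$. If there are no collisions, the image is unique and this cost is zero.
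\end{proof}

\medskip

The first construction is assembled from constraints on pairs of cells. The cells of the states will be distinct standard basis vectors $e_u$. A \emph{rule} is a tuple $(u,v,P,Q)$, where $u\ne v$ and $P,Q\subset\Z$ are finite. For each rule we take a new standard basis vector $f$ and create the atoms
\[ (f-e_u,-\alpha),\ \ \alpha\in P,\qquad (f-e_v,\beta),\ \ \beta\in Q. \]

\begin{lemma}\label{lem:rules}
In a layout built from rules, a placement is valid if and only if $\xi-\eta\notin P+Q$ for every rule $(u,v,P,Q)$, every new offset $\xi$ in cell $e_u$, and every new offset $\eta$ in cell $e_v$. If two states in the same cell collide, the difference of their new offsets lies in $P-P$ or $Q-Q$ for some rule.
\end{lemma}

\begin{proof}
Suppose states in cells $e_a,e_{a'}$ have equal sums with two atoms. The coordinate $f$ shows that the atoms come from one rule. Write their cells as $f-e_b$ and $f-e_{b'}$, so that $e_a+e_{b'}=e_{a'}+e_b$. If $a=a'$, then $b=b'$, which gives the last claim. Otherwise $a=b$ and $a'=b'$, so $\{a,a'\}=\{u,v\}$. In this case the sums are equal exactly when $\xi-\alpha=\eta+\beta$.
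\end{proof}

\medskip

A rule with $P=Q=\{0\}$ forbids equal offsets and uses two atoms. By the usual base-$q$ representation, a rule with
\begin{equation}\label{eq:PQ}
P=a+\{0,\dots,q-1\},\quad Q=\{0,q,\dots,(q-1)q\}
\end{equation}
forbids all differences in $[a,a+q^2-1]$ and uses only $2q$ atoms.

\begin{definition}\label{def:wall}
Let $G$ be a graph on $\{1,\dots,k\}$ with $k\ge3$. Let $n\ge3k+6$ and $m\ge16k^2$. Let $q$ be the largest odd integer not exceeding $m/(8k)$, and write $q^2=4g+1$. Put $\sigma=g(\rho/n^2)^{1/3}$, and let $s$ be the largest power of two not exceeding $\min\{g,\max\{1,\sigma\}\}$.

Place one light state at offset $0$ in each of the cells $e_0,\dots,e_k$. Place $n-k-1$ heavy states in a further cell $e_*$, at offsets
\[ \pm(2g+1+js),\qquad j=1,2,\dots, \]
dividing them between the two signs as evenly as possible. Write $\xi_i$ for the new offset of the light state in $e_i$, and $\eta$ for the new offset of any heavy state. Impose the following rules, using \eqref{eq:PQ} for the intervals.
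\begin{itemize}
\item[(R1)] $\xi_i\ne\xi_j$ for each edge $ij$ of $G$.
\item[(R2)] $\xi_i-\xi_0\notin[2,4g+2]$ and $\xi_0-\xi_i\notin[2,4g+2]$ for $1\le i\le k$.
\item[(R3)] $\xi_i-\eta\notin[-2g,2g]$ for $0\le i\le k$.
\end{itemize}
\end{definition}

\medskip

The parameters satisfy
\begin{equation}\label{eq:qg}
q\ge\frac{m}{16k}\ge k,\qquad g\ge\frac{q^2}{5}\ge\frac{m^2}{1280k^2}.
\end{equation}
There are at most $k(k-1)+2q(3k+1)\le8kq\le m$ atoms. In absolute value, atom offsets are at most $q^2\le M$ and state offsets are at most $(n+3)g\le M$. So this is a layout of type $(n,m,\rho)$. Each sign receives at least $(n-k-2)/2\ge n/3$ heavy states.

\begin{lemma}\label{lem:yes}
If $G$ is $3$-colorable, the layout of Definition \ref{def:wall} has a valid placement of price at most $k$. If in addition $m=n^2$ and $n\ge160k$, this placement has no collisions.
\end{lemma}

\begin{proof}
Leave the heavy states in place, set $\xi_0=0$, and let $\xi_1,\dots,\xi_k\in\{-1,0,1\}$ be a proper coloring. Heavy offsets have absolute value at least $2g+2$, so all rules hold. By Lemma \ref{lem:rules} the placement is valid.

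Under the additional assumptions, \eqref{eq:qg} gives
\[ s\ge\frac{g}{2n^{2/3}}\ge\frac{q^2}{10n^{2/3}}\ge q\,\frac{n^{4/3}}{160k}\ge q. \]
Only heavy states share a cell. By Lemma \ref{lem:rules}, two of them can collide only if their distance is less than $q$, or is a multiple of $q$ less than $q^2$. States of opposite signs are more than $q^2$ apart. For states of the same sign the distance is a positive multiple of $s\ge q$. If it is also a multiple of $q$, it is at least $sq\ge q^2$, since $s$ and $q$ are coprime. So there are no collisions.
\end{proof}

\begin{lemma}\label{lem:no}
If $G$ is not $3$-colorable, then
\[ V^*\ge\frac{g^2}{36}\min\{n^2,(\rho n)^{2/3},\rho g\}\ge\frac{\Gamma}{36(1280k^2)^3}. \]
\end{lemma}

\begin{proof}
Take a valid placement. If $|\xi_i|\le2g$ for all $0\le i\le k$, then $|\xi_i-\xi_0|\le4g$, so (R2) forces $\xi_i-\xi_0\in\{-1,0,1\}$. By (R1) this is a $3$-coloring, which is impossible. Hence $|\xi_i|\ge2g+1$ for some $i$. We treat $\xi_i>0$; the other sign is handled in the same way.

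If $\xi_i\ge ns/3$, the price is at least $n^2s^2/9$. Otherwise consider the interval $(\xi_i,\xi_i+g]$. It contains at least $\lfloor g/s\rfloor\ge g/(2s)$ integers of the form $2g+1+js$. Each of them has $1\le j<n/3$, and so is the original offset of a heavy state. By (R3), each of these states has moved by more than $g$. Thus
\[ V^*\ge\min\Big\{\frac{n^2s^2}{9},\ \frac{\rho g^3}{2s}\Big\}. \]
We bound the two terms according to the size of $\sigma$.
\begin{itemize}
\item If $\sigma\ge g$, then $\rho\ge n^2$ and $g/2<s\le g$. Both terms are at least $g^2n^2/36$.
\item If $1\le\sigma<g$, then $\sigma/2<s\le\sigma$. Since $n^2\sigma^2=\rho g^3/\sigma=g^2(\rho n)^{2/3}$, both terms are at least $g^2(\rho n)^{2/3}/36$.
\item If $\sigma<1$, then $s=1$ and $n^2>\rho g^3$. Both terms are at least $\rho g^3/9$.
\end{itemize}
This proves the first inequality. The second follows from \eqref{eq:qg}.
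\end{proof}

\medskip

When $m$ is small we cannot afford separate atoms for each constraint. The second construction takes $d=2$ and uses three atoms, with cells $(0,0),(1,0),(0,1)$ and offset $0$. Call two cells \emph{adjacent} if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. Two states now collide exactly when they have adjacent cells and equal new offsets.

This adjacency makes $\Z^2$ a triangular lattice. The cells $(i,j)$ with $i\not\equiv j\pmod3$ induce a honeycomb. The remaining cells are the centers of its hexagons. Each center is adjacent to the six vertices of its hexagon and to nothing else.

\begin{lemma}\label{lem:hex}
Let $R$ be a path with one or two edges in the honeycomb. A honeycomb vertex $v$ lies on $R$ if and only if all three hexagons through $v$ meet $R$.
\end{lemma}

\begin{proof}
One direction is immediate. For the other, associate with each vertex the triangle formed by the centers of its three hexagons. These triangles form the regular triangular tiling. The path $R$ lies on one hexagon, so its vertices correspond to two or three consecutive triangles among the six around one point. The hexagons meeting $R$ are centered at the corners of these triangles. No other triangle of the tiling has all three of its corners among them.
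\end{proof}

\medskip

We use two known results.
\begin{itemize}
\item Satisfiability is NP-complete for CNF formulas whose variable--clause incidence graph is planar, whose clauses have two or three literals, and in which each variable occurs in exactly three clauses, with one of its literals occurring twice and the other once \cite{djpsy}.
\item Given a planar graph of maximum degree at most four, one can find in polynomial time a subdivision of it that is a subgraph of a square grid of polynomial size \cite{tt}.
\end{itemize}

Let $\varphi$ be such a formula, and find a subdivision of its incidence graph in the square grid. The square grid arises from the honeycomb by contracting all edges in one of the three directions, each end of a contracted edge supplying two grid edges. Undo the contraction, keeping a contracted edge only when both of its ends are used. Since all degrees are at most three, the result is a subdivision $H$ of the incidence graph that is a subgraph of the honeycomb. Let $r$ be its number of vertices. We call the path of $H$ that replaces an incidence edge a \emph{wire}; it carries a literal.

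Partition the edges of $H$ into paths $R_1,\dots,R_\ell$ as follows. At each variable vertex, the first edges of the two wires carrying the same literal form one path. Every other edge is a path by itself. Note that $\ell\le2r$. A \emph{selection} assigns to each vertex $v$ of $H$ an index $j(v)$ with $v\in R_{j(v)}$, such that the ends of each edge of $H$ get different indices.

\begin{lemma}\label{lem:select}
A selection exists if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Say that $v$ \emph{claims} the edges of $R_{j(v)}$ incident to it. A variable vertex claims the first edges of all wires of one of its two literals. Any other vertex claims exactly one incident edge, which may be any of them. The condition on a selection says that no edge is claimed by both ends.

Given a satisfying assignment, let each variable claim the edges of its false literal. Let each interior vertex of a wire claim the edge toward the clause if the literal is false, and the edge toward the variable if it is true. Let each clause claim the last edge of a wire with a true literal. No edge is claimed twice.

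Conversely, given a selection, declare false the literal claimed by each variable. Each clause claims the last edge of some wire. This forces every interior vertex of that wire, in turn, to claim the edge toward the variable. So the variable does not claim the first edge of the wire, and the literal on the wire is true.
\end{proof}

\begin{lemma}\label{lem:three}
Let $n\ge20r^2$ and $m\ge3$. One can construct in polynomial time a layout of type $(n,m,\rho)$ with three atoms and the following properties. If $\varphi$ is satisfiable, some placement has no collisions and price at most $4r^3$. Otherwise
\[ V^*\ge\frac{\min\{\rho,n^2\}}{400r^2}\ge\frac{\Gamma}{400r^2m^6}. \]
\end{lemma}

\begin{proof}
Let $N=\lfloor n/(10r)\rfloor$, so that $N\ge2r\ge\ell$ and $N\ge n/(20r)$. Place a light state at offset $0$ in each vertex of $H$. In the center of each hexagon that meets $H$, place heavy states at all offsets in $[-N,N]$, except those $j\in\{1,\dots,\ell\}$ for which $R_j$ meets that hexagon. This uses at most $r+3r(2N+1)\le n$ states. Bring the total to $n$ by adding heavy states at offsets $N+1,N+2,\dots$ in one of these centers. All offsets lie in $[-2n,2n]\subset[-M,M]$.

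Heavy states never collide with one another, since centers are not adjacent. Suppose they all stay in place. By Lemma \ref{lem:hex}, the light state at $v$, given an offset $j\in[-N,N]$, avoids collisions with them exactly when $1\le j\le\ell$ and $v\in R_j$.

If $\varphi$ is satisfiable, take a selection and move the light state at $v$ to offset $j(v)$. The honeycomb has no triangles, so two adjacent cells on the same path $R_j$ are joined by an edge of that path. Hence no two light states collide. The price is at most $r\ell^2\le4r^3$.

Conversely, a valid placement of price less than $\min\{\rho,N^2\}$ moves no heavy state and keeps all light offsets in $[-N,N]$. These offsets form a selection, so $\varphi$ is satisfiable by Lemma \ref{lem:select}. This gives the first inequality. The second holds because $\Gamma\le m^6\min\{\rho,n^2\}$.
\end{proof}

\medskip

We can now combine the two constructions.

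\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:general}]
We reduce from graph $3$-colorability, which is NP-complete \cite{gjs}. Let $G$ have $k\ge3$ vertices and let $n\ge k^C$, where the integer $C$ is a sufficiently large absolute constant. In time polynomial in $n,m,\rho$ we produce an instance of type $(n,m,\rho)$ with uniform noise, and a number $B>0$, such that
\begin{equation}\label{eq:gap}
\begin{aligned}
\Phi^*&\le B&&\text{if $G$ is $3$-colorable},\\
\Phi^*&>k^{-C}\Gamma B&&\text{otherwise}.
\end{aligned}
\end{equation}

Suppose first that $m\ge16k^2$. Apply Lemma \ref{lem:embed} to the layout of Definition \ref{def:wall} with $K=1/(4wM^2)$, and set $B=(k+1)/w$. Lemmas \ref{lem:yes} and \ref{lem:no}, together with $M^2\ge\Gamma$, give \eqref{eq:gap}. When $m=n^2$, the placement of Lemma \ref{lem:yes} has no collisions, so any prescribed $K$ may be used instead.

Suppose next that $m<16k^2$. Transform $G$ in polynomial time into a formula $\varphi$ of the restricted planar form that is satisfiable exactly when $G$ is $3$-colorable. Then $r\le k^{O(1)}$. Apply Lemma \ref{lem:embed} to the layout of Lemma \ref{lem:three}, with any prescribed $K$, and set $B=4r^3/w$. Since $r$ and $m$ are bounded by fixed powers of $k$, we again obtain \eqref{eq:gap}.

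By \eqref{eq:gap}, an approximation within any factor at most $k^{-C}\Gamma$ decides whether $G$ is $3$-colorable. (The comparison with $k^{-C}\Gamma B$ can be made exactly, because $\Gamma^3$ is an integer.) We may assume $\epsilon\le1$. Taking $n=k^{\lceil C/\epsilon\rceil}$ gives $n^{-\epsilon}\le k^{-C}$ and a polynomial-time reduction. This proves the first claim of Theorem \ref{thm:general}.

For the second claim take $n=2^{\lceil\sqrt k\rceil}$, which is at least $k^C$ for large $k$. Then $(\log_2n)^{-2C}\le k^{-C}$. A polynomial-time approximation within $\Gamma/(\log_2n)^{2C}$ would therefore decide $3$-colorability in time $2^{O(\sqrt k)}$. The Exponential Time Hypothesis rules out time $2^{o(k)}$ for this problem \cite{ipz}.

Finally, parts (i), (ii) and (iii) of Theorem \ref{thm:main} are the cases $(m,\rho)=(n^2,n^2)$, $(n^2,1)$ and $(3,n^2)$. There $\Gamma$ equals $n^{10}$, $n^{26/3}$ and $81n^2$, respectively, and we have seen that $K$ can be prescribed in each case.
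\end{proof}

\section{Proof of Theorem \ref{thm:alg}}\label{sec:alg}

The algorithm first chooses a set $S$ of states worth moving. It sends them to new positions, called hubs, which the second agent can recognize without error. A position that conflicts with no other state may be far away. We therefore allow a hub to evict some states, and merge each evicted state with a nearby state of at least the same probability. The distance over which we search for a hub controls the trade-off between travel and eviction.

Since $\Gamma$ increases with $m$, we may assume $m=|\cZ|$. Write $p(S)=\sum_{x\in S}p_x$, and set $\pi_z=0$ for $z\notin\cZ$. For $F\subset\cX$, let
\[ \Psi(F)=\min_{\delta:\Z\to\Z}K\sum_{x\in F}\sum_{z\in\cZ}p_x\pi_z\big(x-\delta(x+z)\big)^2. \]
This is the second-stage cost of leaving $F$ in place and ignoring the other states. We compare it with a sum over pairs. For distinct $x,x'\in\cX$, put
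\[ c_{xx'}=\frac{K(x-x')^2}{2m}\sum_{y\in\cX+\cZ}\min\{p_x\pi_{y-x},\,p_{x'}\pi_{y-x'}\}, \]
and let $c(F)$ be the sum of $c_{xx'}$ over unordered pairs in $F$.

\begin{lemma}\label{lem:pairs}
For every $F\subset\cX$, we have $c(F)\le\Psi(F)\le2m\,c(F)$.
\end{lemma}

\begin{proof}
Fix $y\in F+\cZ$. At most $m$ states $x\in F$ have $\omega_x:=p_x\pi_{y-x}>0$. Let $\Sigma$ be the sum of $\min\{\omega_x,\omega_{x'}\}(x-x')^2$ over unordered pairs of these states. For every integer $a$,
\[ \min\{\omega_x,\omega_{x'}\}(x-x')^2\le2\omega_x(x-a)^2+2\omega_{x'}(x'-a)^2, \]
so $\Sigma\le2m\sum_x\omega_x(x-a)^2$. On the other hand, if $a$ is a state maximizing $\omega_a$, then $\sum_x\omega_x(x-a)^2\le\Sigma$. Thus
\[ \frac{\Sigma}{2m}\le\min_{a\in\Z}\sum_x\omega_x(x-a)^2\le\Sigma. \]
Multiply by $K$ and sum over $y$.
\end{proof}

\medskip

Minimizing $p(S)+c(\cX\setminus S)$ is a vertex cover problem with penalties for uncovered edges. The next proof includes the standard factor-two argument (see \cite{be,hl}) for completeness.

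\begin{lemma}\label{lem:cover}
One can find in polynomial time a set $S\subset\cX$ with $p(S)+c(\cX\setminus S)\le2\Phi^*$.
\end{lemma}

\begin{proof}
Let $S^*$ be the set of states moved by an optimal strategy. Each of them moves by at least one, so Lemma \ref{lem:pairs} gives
\[ \Phi^*\ge p(S^*)+\Psi(\cX\setminus S^*)\ge p(S^*)+c(\cX\setminus S^*). \]

Start with $u_{xx'}=0$ for every unordered pair. Visit the pairs one at a time, and raise $u_{xx'}$ as far as possible subject to $u_{xx'}\le c_{xx'}$ and to $\sum_{b\ne a}u_{ab}\le p_a$ for all $a\in\cX$. Let $S$ be the set of states whose constraint is tight at the end. Every pair disjoint from $S$ has $u_{xx'}=c_{xx'}$. Hence $p(S)+c(\cX\setminus S)\le2\sum u_{xx'}$.

The pairs meeting $S^*$ contribute at most $p(S^*)$ to $\sum u_{xx'}$, and the other pairs contribute at most $c(\cX\setminus S^*)$. Thus $\sum u_{xx'}\le\Phi^*$.
\end{proof}

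\medskip

Fix this set $S$, and put
\[ F=\cX\setminus S,\qquad D=\cZ-\cZ,\qquad W=8m^2. \]
The set $D$ is symmetric, contains $0$, and has at most $m^2$ elements. Partition $\Z$ into \emph{blocks} $[jW,(j+1)W)$. In each block that meets $F$, choose a most probable element of $F$ as the \emph{leader}. For an integer $t\ge1$, the \emph{$t$-windows} are the intervals $[jtW,(j+1)tW)$.

\begin{algorithm}
\caption{}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $S$, $F$ and the leaders.
\FOR{$t=1,\dots,n$}
\STATE Start with no hubs.
\FOR{each $t$-window that meets $S$}
\STATE Call an integer $h$ in the window \emph{admissible} if $h+D$ contains no leader and no hub chosen so far. Choose as the \emph{hub} of the window an admissible $h$ minimizing $\mu(h)=p(F\cap(h+D))$.\label{step:hub}
\ENDFOR
\STATE Call $x\in F$ \emph{evicted} if $x\in h+D$ for some hub $h$.
\STATE Let $T^t$ send each state of $S$ to the hub of its window, send each evicted state to the leader of its block, and fix everything else.
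\STATE Let $\delta^t$ be optimal for $T^t$.
\ENDFOR
\STATE Return the pair $(T^t,\delta^t)$ of least cost.
\end{algorithmic}
\end{algorithm}

For each $t$, Algorithm \ref{alg} examines at most $n$ windows, each containing at most $8nm^2$ integers. It therefore runs in polynomial time. The next lemma shows that hubs exist and evict little probability. Let $p_{\min}=\min_{x\in\cX}p_x$, and define
\[ \theta_t=\min\Big\{\frac{\rho n}{4t},\ \rho m^2\Big\}\ \text{ for }t<n,\qquad\theta_n=0. \]

\begin{lemma}\label{lem:hub}
Step \ref{step:hub} always finds an admissible integer, and the chosen hub satisfies $\mu(h)\le\theta_tp_{\min}$.
\end{lemma}

\begin{proof}
Fix $z\in D$. As $h$ ranges over the window, $h+z$ ranges over $tW$ consecutive integers. These meet at most $t+1$ blocks and two windows, so they include at most $t+3\le4t$ leaders and hubs. Summing over $z$, at most $4tm^2$ of the $8tm^2$ integers in the window are inadmissible. At least $4tm^2$ are therefore admissible.

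We have $\sum_{h\in\Z}\mu(h)=|D|\,p(F)\le m^2$ and $1\le\rho np_{\min}$. So the chosen hub satisfies
\[ \mu(h)\le\frac1{4t}\le\frac{\rho n}{4t}\,p_{\min}. \]
Every $h$ also satisfies $\mu(h)\le|D|\rho p_{\min}\le\rho m^2p_{\min}$. Finally, $\mu$ is nonzero at no more than $nm^2$ integers. When $t=n$ there are more admissible integers than that, so the chosen hub has $\mu(h)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Fix $t$. There are at most $|S|\le p(S)/p_{\min}$ hubs, so by Lemma \ref{lem:hub} the evicted states have total probability at most $\theta_tp(S)$. Each of them moves by less than $W$, and each state of $S$ moves by less than $tW$. The first-stage cost of $T^t$ is therefore at most
\begin{equation}\label{eq:first}
W^2(t^2+\theta_t)\,p(S).
\end{equation}

Let $F'$ be the set of states in $F$ that are not evicted. By admissibility, $F'$ contains every leader. Hence $T^t(\cX)$ consists of $F'$ and the hubs. A hub $h$ does not differ by an element of $D$ from another hub or from a point of $F'$. So the observation lies in $h+\cZ$ if and only if $T^t(X_0)=h$.

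Consider the map that returns $h$ on $h+\cZ$ for every hub $h$, and elsewhere agrees with a map $\delta$ attaining $\Psi(F)$. It makes no error at the hubs. When $T^t(X_0)=x\in F'$ and $Z=z$, its error is $x-\delta(x+z)$. Moreover, $T^t(X_0)=x$ has probability at most $Wp_x$. Indeed, only leaders receive other states, and a leader is the most probable of the at most $W$ elements of $F$ in its block. Since $\delta^t$ does at least as well as this map, the second-stage cost is at most
\begin{equation}\label{eq:second}
W\Psi(F)\le2mW\,c(F)\le W^2c(F),
\end{equation}
where we used Lemma \ref{lem:pairs}.

Adding \eqref{eq:first} and \eqref{eq:second} and applying Lemma \ref{lem:cover}, we obtain
\[ \Phi(T^t,\delta^t)\le128\,m^4(t^2+\theta_t)\,\Phi^*. \]
It remains to choose $t$ according to which term attains the minimum in \eqref{eq:gamma}.
\begin{itemize}
\item If it is $n^2$, take $t=n$. Then $t^2+\theta_t=n^2$.
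\item If it is $(\rho n)^{2/3}$, take $t=\lfloor(\rho n)^{1/3}\rfloor$. Then $1\le t\le n$ and $t\ge(\rho n)^{1/3}/2$, so $t^2+\theta_t\le\frac32(\rho n)^{2/3}$.
\item If it is $\rho m^2$, take $t=1$. Then $t^2+\theta_t\le2\rho m^2$.
\end{itemize}
In each case $\Phi(T^t,\delta^t)\le256\,\Gamma\,\Phi^*$, and the algorithm returns a strategy at least as good.
\end{proof}

\begin{thebibliography}{99}

\bibitem{wit}
H.~S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM Journal on Control}, 6(1):131--147, 1968.

\bibitem{luli}
Y.~Lu and T.~Li. Linear optimality in the Witsenhausen's counterexample. arXiv:2610.25853, 2026.

\bibitem{gps}
P.~Grover, S.~Y. Park, and A.~Sahai. The finite-dimensional Witsenhausen counterexample. arXiv:1003.0514, 2010.

\bibitem{gs}
P.~Grover and A.~Sahai. Is Witsenhausen's counterexample a relevant toy? arXiv:1009.2528, 2010.

\bibitem{pt}
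C.~H. Papadimitriou and J.~N. Tsitsiklis. Intractable problems in control theory. \emph{SIAM Journal on Control and Optimization}, 24(4):639--654, 1986.

\bibitem{hc}
Y.~Ho and T.~Chang. Another look at the nonclassical information structure problem. \emph{IEEE Transactions on Automatic Control}, 25(3):537--540, 1980.

\bibitem{ol}
A.~Olshevsky. On the inapproximability of the discrete Witsenhausen problem. arXiv:1904.05701, 2019.

\bibitem{be}
R.~Bar-Yehuda and S.~Even. A linear-time approximation algorithm for the weighted vertex cover problem. \emph{Journal of Algorithms}, 2(2):198--203, 1981.

\bibitem{hl}
R.~Hassin and A.~Levin. The minimum generalized vertex cover problem. \emph{ACM Transactions on Algorithms}, 2(1):66--78, 2006.

\bibitem{djpsy}
E.~Dahlhaus, D.~S. Johnson, C.~H. Papadimitriou, P.~D. Seymour, and M.~Yannakakis. The complexity of multiterminal cuts. \emph{SIAM Journal on Computing}, 23(4):864--894, 1994.

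\bibitem{tt}
R.~Tamassia and I.~G. Tollis. Planar grid embedding in linear time. \emph{IEEE Transactions on Circuits and Systems}, 36(9):1230--1234, 1989.

\bibitem{gjs}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1(3):237--267, 1976.

\bibitem{ipz}
R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\end{thebibliography}

\end{document}
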